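# Multivariate Varying-coefficient Models via Two-grid Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multivariate varying-coefficient model with low Tucker rank, the number of parameters is additive in the number $s$ of relevant predictors and the spline dimension $K$. The oracle inequality of Zhang, Zhou, He and Wong (2024) nevertheless involves the product $sK$, requires at least $sK$ observations, and concerns a minimizer that is not known to be computable. We propose a polynomial-time estimator for which both the error bound and the sample size are additive. Under random designs with $p$ predictors, it needs $n\gtrsim K+s\log(ep/s)$ observations, whatever the number $q$ of responses. It allows any positive smoothness and needs no initial estimate or signal strength condition. Its rate matches a minimax lower bound, up to replacing $\log(ep/s)$ by $\log p$ and one further term that is free of $K$. Under a planted clique conjecture, that term is necessary up to logarithmic and rank factors. We also prove an additive bound, without the further term, for the original estimator under its original assumptions.

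*Key words and phrases:* minimax rate; oracle inequality; polynomial splines; sparsity; Tucker low rank.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) let regression effects change with an exposure variable. With $p$ predictors and $q$ responses there are $pq$ unknown functions, so further structure is needed. Jiang et al. (2013) reduced the dimension of the predictors, Lian and Ma (2013) that of the responses, and He et al. (2018) that of the coefficient functions.

Zhang et al. (2024) combined the three reductions in a Tucker decomposition of ranks $(R_1,R_2,R_3)$. Let $R=\min(R_1R_2,R_3)$. For smoothness $\tau>1/2$, their Theorem 1 and Corollary 1 bound the total squared prediction error of a rank-constrained group Lasso by a multiple of

$$\Delta_G^2+\sigma^2qR+\sigma^2R_3R\,sK\,\frac{\lambda_{\max}(\Sigma)\log p}{\delta_{\mathcal J}}+\frac{nsq}{K^{2\tau}}.\tag{1.1}$$

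Here $\Delta_G$ is the error of a comparator with $s$ active predictors, $\Sigma$ is the Gram matrix of the spline design, and $\delta_{\mathcal J}$ is a restricted eigenvalue. A positive $\delta_{\mathcal J}$ forces $n\ge sK$. For random designs, they verify their condition when $n\gtrsim s^2q^2K^2+s^2qK\log p$. They also point out that (1.1) need not hold for the output of their algorithm.

Several related problems have been studied. For one response, Klopp and Pensky (2013) used low-rank matrix estimation, and Klopp and Pensky (2015) obtained minimax rates under sparsity. Liu et al. (2024) studied nonconvex Tucker estimators for additive models. Huang et al. (2026) combined kernel weighting along smooth modes with convex penalties along the others, assuming a known population design. For constant coefficients, Bunea et al. (2012) proved oracle inequalities, and Ma et al. (2020) analyzed an efficient method for signals with sufficiently large singular values. For general tensors, computation can require much more signal than estimation alone (Zhang and Xia, 2018). To our knowledge, no earlier result gives a computable estimator in the present model whose error and sample size are both additive in $s$ and $K$.

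In this work we construct such an estimator. It searches over predictors on a coarse grid whose size does not grow with $n$, and uses the $K$ splines along only $R_2$ directions. Alternating between the two grids contracts the error from the starting value zero. Compared with (1.1), we obtain the following.

- The stochastic error is of order $K+R(s+q)+s\log p+\chi$, where $\chi\asymp\min\{s\sqrt{q\log p},R\sqrt{pq}\}$.
- The sample size requirement is $n\gtrsim K+s\log(ep/s)$.
- The nonparametric part of the rate is smaller by the factor $(R_3Rs\log p)^{2\tau/(2\tau+1)}$. It is minimax optimal and holds for every $\tau>0$.

Section 2 sets out the model. Sections 3 and 4 define the estimator and its computation. Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end.

## 2. Model

We observe $y_i=F_0(t_i)^\top x_i+\epsilon_i$ for $i=1,\dots,n$, where $y_i\in\mathbb R^q$, $x_i\in\mathbb R^p$ and $t_i\in[0,1]$. The model of Zhang et al. (2024) is

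$$F_0(t)=S_0\times_1A_0\times_3C_0\,\bar\times_2\,\beta_0(t)=\sum_{a=1}^{R_2}H_{0,a}\,\beta_{0,a}(t).\tag{2.1}$$

The principal functions $\beta_{0,a}$ are orthonormal in $L_2[0,1]$. The $p\times q$ matrices $H_{0,a}$ vanish outside a common set of $s$ rows, and their rows lie in a common subspace of dimension at most $R$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a matrix-valued function $F$, let $\|F\|_2^2=\int_0^1\|F(t)\|^2dt$. Let $F_j$ be its $j$-th row and $\mathcal J(F)$ its set of nonzero rows. Let $\mathcal X(F)$ be the matrix with rows $x_i^\top F(t_i)$. Then

$$Y=\Theta+E,\qquad \Theta=\mathcal X(F_0),\qquad \operatorname{rank}(\Theta)\le R.$$

The prediction error of $F$ is $\Delta_F=\|\mathcal X(F)-\Theta\|$.

## 3. Two-grid Least Squares Estimation

The fine grid is the space $\mathcal S_K$ of splines of order $\zeta$ and dimension $K$. The coarse grid consists of $m\ge R_2$ equal bins $B_k=[(k-1)/m,k/m)$, the last one closed. A *step function* is one that is constant on each bin.

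Let $Z$ be the $n\times pm$ matrix with columns $z_{jk}=(\sqrt m\,x_{ij}1\{t_i\in B_k\})_{i\le n}$. For a set $I$ of predictors, $Z_I$ collects the columns with $j\in I$. Fix $\alpha\in(0,1)$ and put $\ell=\log(7pm/\alpha)$. The noise variance $\sigma^2$ is taken as known.

We first reduce the responses. Let $\Pi$ be the projector onto the column space of $Z$, and let $d$ be its rank. Put

$$\varpi=\sqrt q+\sqrt{2\ell},\qquad \eta=\sigma^2(2\sqrt d\,\varpi+9\varpi^2),\qquad A=(Y^\top\Pi Y-d\sigma^2I_q+\eta I_q)_+,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Let $\widehat P$ solve the semidefinite program

$$\begin{aligned}\min_{0\preceq P\preceq I_q}\operatorname{tr}(P)\quad\text{s.t.}\quad& z_{jk}^\top Y(I_q-P)Y^\top z_{jk}\le\sigma^2\varpi^2\|z_{jk}\|^2\ \text{ for all }j,k,\\ &A^{1/2}(I_q-P)A^{1/2}\preceq2\eta I_q.\end{aligned}\tag{3.1}$$

Let $\widehat C\in\mathbb R^{q\times r}$ contain the orthonormal eigenvectors of $\widehat P$ with eigenvalues at least $1/2$, and set $Y'=Y\widehat C$. Projecting the responses before regressing follows Ma et al. (2020). Program (3.1) combines the relaxation of projectors in Vu et al. (2013) with constraints in the style of Candès and Tao (2007).

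Next, let $\mathcal H$ be a space of $p\times r$ matrices, of dimension at most $R_2$, whose members vanish outside the rows in $I$. We fit $Y'$ by least squares over the linear space

$$\mathcal W(I,\mathcal H)=\Big\{W+\sum_{a=1}^{R_2}H_ag_a:\ W\text{ a step function},\ \mathcal J(W)\subset I,\ H_a\in\mathcal H,\ g_a\in\mathcal S_K\Big\}.$$

The part of the signal that $\mathcal H$ misses is still a combination of the same principal functions. Step functions therefore approximate it with a small *relative* error, however small that part has become. This is why a fixed coarse grid suffices.

## 4. Computation

### 4.1 Updating the directions

Let $\mathcal U=\{i/(4\zeta K):0\le i<4\zeta K\}$. For a shift $u\in[0,1)$, define

$$t_k(u)=\frac{k-1+u}{m},\qquad \|T\|_u^2=\frac1m\sum_{k=1}^m\|T(t_k(u))\|^2.$$

Given a current fit $T$, a shift $u$ and a size $s$, let $I$ index the $s$ rows with the largest $\|T_j\|_u$. Let $T_I$ equal $T$ on these rows and zero elsewhere. Let $\mathcal H$ be spanned by the $R_2$ leading uncentered principal components of the $m$ matrices $T_I(t_k(u))$, omitting null components.

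When $n<sK$, a fit with small prediction error may still be inaccurate on short intervals. We therefore try every shift in $\mathcal U$ and keep the best result, as in the consensus method of Fischler and Bolles (1981).

### 4.2 Updating the fit

Start from $I_0=I$. For $i=0,\dots,N-1$, let $L_i$ be the least squares residual of $Y'$ on $\mathcal X(\mathcal W(I_i,\mathcal H))$. Form $I_{i+1}$ by adding to $I_i$ the $s$ predictors with the largest $\|Z_j^\top L_i\|$. Let $T_u$ be any least squares solution in $\mathcal W(I_N,\mathcal H)$. The pattern of enlarging and then pruning a support is borrowed from Needell and Tropp (2009).

### 4.3 Summary and tuning parameters

**Algorithm 1.**

1. Solve (3.1) and form $\widehat C$ and $Y'$. If $r=0$, return $\widehat F=0$.
2. For each $s=1,\dots,p$, start from $T=0$ and repeat the following $M=\lceil\log_2(2+\|Y\|/\sigma)\rceil$ times: compute $T_u$ for every $u\in\mathcal U$, and replace $T$ by the $T_u$ with the smallest residual sum of squares. Call the result $T^{[s]}$.
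3. Choose $\widehat s$ to minimize $\|Y'-\mathcal X(T^{[s]})\|^2+4c_*\sigma^2(N+1)s(rm+\ell)$.
4. Return $\widehat F=T^{[\widehat s]}\widehat C^\top$.

Here $c_*$ is the absolute constant in (S.4). The algorithm solves one semidefinite program and $O(pMN\zeta K)$ least squares or singular value problems, all of polynomial size. It does not require $s$, $R_1$ or $R_3$. In Corollary 1 below, $m$ and $N$ are constants.

## 5. Theory

We first treat fixed designs and then verify our condition for random ones. Let $\mathcal D(h)$ consist of the functions $W+\sum_{a=1}^{2R_2}H_ag_a$ with at most $q$ columns, where $W$ is a step function, $g_a\in\mathcal S_K$, and $W$ and the $H_a$ vanish outside a common set of at most $h$ rows.

**Condition $\mathcal Q(h,\delta,\phi)$.** *For every $D\in\mathcal D(h)$ and every step function $W\in\mathcal D(h)$,*

$$\|\mathcal X(D)\|^2\ge n\delta\min_{u\in\mathcal U}\|D\|_u^2,\qquad \|\mathcal X(W)\|^2\le n\phi\|W\|_2^2.\tag{5.1}$$

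The lower bound has a minimum over shifts where an eigenvalue condition would have $\|D\|_2^2$. It thus allows the design to miss a function concentrated on a short interval, which is unavoidable when $n<sK$. The upper bound involves only the coarse grid.

Our comparators form the class $\mathcal G(s,\rho)$ of functions $G=\sum_aH_a\beta_a$ with at most $R_2$ terms and $|\mathcal J(G)|\le s$. The $\beta_a\in\mathcal S_K$ must be orthonormal, with $\|\beta(t)-\beta(t')\|\le\rho$ whenever $t$ and $t'$ share a bin.

**Assumption 1.** The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of the design.

**Assumption 2.** The entries of the matrices $H_{0,a}$ are bounded by a constant.

**Assumption 3.** The knot spacings are of order $1/K$, and $\zeta\ge\tau$.

**Assumption 4.** For an integer $\iota\ge0$ and $\omega\in(0,1]$, each $\beta_{0,a}^{(\iota)}$ is Hölder continuous of order $\omega$ with a bounded constant. We put $\tau=\iota+\omega$.

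These are the assumptions of Zhang et al. (2024), without their restrictions $\tau>1/2$ and $\zeta\ge\tau+1/2$. Put

$$\chi=\min\{s\sqrt{q\ell},\ R\sqrt{pq}\}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\operatorname{rank}(\Theta)\le R$. Let $1\le s\le p$, and suppose Condition $\mathcal Q(2(N+1)s,\delta,\phi)$ holds. Put $\kappa=\phi/\delta$ and $\rho=1/(48\sqrt\kappa)$, and assume $N\ge2\kappa\log(1/\rho)$. Then, for each $G\in\mathcal G(s,\rho)$, with probability at least $1-\alpha$ the output of Algorithm 1 satisfies*

$$\Delta_{\widehat F}^2\le C\Delta_G^2+C\sigma^2\Big[R_2K+Nm\{R(s+q)+s\ell+\chi\}\Big],\tag{5.2}$$

*where $C$ is an absolute constant.*

The spline dimension enters (5.2) only through $R_2K$, the number of spline coefficients of the principal functions. This term carries no factor of $s$, no logarithm and no design constant. The proof is in Section S.2.

**Assumption 5.** The pairs $(x_i,t_i)$ are i.i.d. For some $c_0\in(0,1]$, the density of $t$ lies in $[c_0,1/c_0]$. For all unit vectors $w$, we have $\mathbb E\{(w^\top x)^2\mid t\}\ge c_0$ and $\mathbb E[\exp\{c_0(w^\top x)^2\}\mid t]\le2$.

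This allows an intercept, correlated predictors, and dependence between $x$ and $t$.

**Theorem 2.** *Under Assumption 5 there are $\delta,\phi,C>0$, depending only on $c_0$, with the following property. For $1\le h\le p$ and $v>0$, Condition $\mathcal Q(h,\delta,\phi)$ holds with probability at least $1-2e^{-v}$ whenever*

$$n\ge Cm^2\{R_2K+hm+h\log(ep/h)+v\}.\tag{5.3}$$

Because $\delta$ and $\phi$ do not depend on $m$, we can fix $\kappa$ first and then choose $m$ and $N$. This gives the rate of convergence. Theorem 2 and the corollary are proved in Section S.3.

**Corollary 1.** *Suppose (2.1) and Assumptions 1–5 hold. There are constants $m,N,c,C$, depending only on $\sigma,R_2,\tau,\zeta$ and the constants in the assumptions, with the following property. If $n\ge C$, $s\log(ep/s)\le cn$, $sq\le cn^{2\tau}$ and $K=\lceil(nsq)^{1/(2\tau+1)}\rceil$, then*

$$\frac{\Delta_{\widehat F}^2}{n}\le C\left\{(sq)^{\frac1{2\tau+1}}n^{-\frac{2\tau}{2\tau+1}}+\frac{R(s+q)+s\ell+\chi}{n}\right\}\tag{5.4}$$

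*with probability at least $1-\alpha-2e^{-cn}$.*

With bounded design constants, Corollary 2 of Zhang et al. (2024) has the nonparametric term

$$s\,q^{1/(2\tau+1)}(R_3R\log p/n)^{2\tau/(2\tau+1)}.$$

For example, take $\tau=2$, $q$ fixed, $s=n^{0.9}$ and $p$ polynomial in $n$. Their bound diverges, and their design condition cannot hold at their choice of $K$. The bound (5.4) is of order $n^{-0.1}\log n$.

The product $sK$ can also be removed for their own estimator. Let $\widetilde F$ minimize

$$\|Y-\mathcal X(F)\|^2+\lambda\sum_j\|F_j\|_2$$

over spline functions whose coefficient tensor has Tucker ranks at most $(R_1,R_2,R_3)$. Their Condition $\mathcal M(\mathcal J,\delta_{\mathcal J})$ requires

$$\|\mathcal X(D)\|^2\ge n\delta_{\mathcal J}\sum_{j\in\mathcal J}\|D_j\|_2^2$$

for all spline functions $D$ with $\sum_{j\notin\mathcal J}\|D_j\|_2\le2\sum_{j\in\mathcal J}\|D_j\|_2$. Let $\phi_*\le\lambda_{\max}(\Sigma)$ be the maximum of $n^{-1}\sum_ix_{ij}^2g(t_i)^2$ over $j$ and over $g\in\mathcal S_K$ with $\|g\|_2=1$.

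**Theorem 3.** *Suppose Assumption 1 holds and $\lambda^2\ge C\sigma^2n\phi_*\{R_1+\log(ep)\}$, with $C$ a large absolute constant. With probability at least $1-e^{-v}$,*

$$\Delta_{\widetilde F}\le\Delta_G+C\sigma\sqrt{R_1R_2R+R_2K+Rq+v}+C\lambda\sqrt{\frac{|\mathcal J|}{n\delta_{\mathcal J}}}$$

*for every nonzero spline function $G$ that obeys the rank constraints and whose support $\mathcal J$ satisfies Condition $\mathcal M(\mathcal J,\delta_{\mathcal J})$.*

Attainable ranks satisfy $R_1\le R_2R$ and $R_2\le\min(K,R_1R)$. Hence, when $R_1\le|\mathcal J|$, as for the true support, Theorem 3 recovers (1.1) at their value of $\lambda$. At the smallest admissible $\lambda$, the factor $R_3RK\lambda_{\max}(\Sigma)\log p$ that multiplies $s/\delta_{\mathcal J}$ becomes $\phi_*\{R_1+\log(ep)\}$. The proof is in Section S.4.

We finish with lower bounds, proved in Section S.5. Let $\mathcal F$ consist of the functions $H\beta(t)$ where $H$ has at most $s$ nonzero rows, rank at most $R$ and entries in $[-1,1]$, and where $\|\beta\|_2=1$ and $\beta$ satisfies Assumption 4 with constant one.

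Part (ii) uses the bipartite planted clique conjecture of Brennan and Bresler (2020), in the following form. Let $p,q\to\infty$ be polynomially related, with $k_1=o(\sqrt p)$ and $k_2=o(\sqrt q)$. No randomized polynomial-time test distinguishes a $p\times q$ matrix of fair bits from one with a randomly planted $k_1\times k_2$ block of ones with total error at most $1/2$ for all large $p$. As usual, algorithms may use real arithmetic and Gaussian draws.

**Theorem 4.** *Let $\sigma=1$ and $1\le R\le\min(s,q)$.*

*(i) Under Assumption 5 there is $c>0$, depending on $c_0$ and $\tau$, such that if $s\log(ep/s)\le cn$ and $sq\le n^{2\tau}$, then*

$$\inf_{\check F}\sup_{F_0\in\mathcal F}\mathbb P\Big[\Delta_{\check F}^2\ge c\big\{(nsq)^{\frac1{2\tau+1}}+R(s+q)+s\log(ep/s)\big\}\Big]\ge c.$$

*(ii) Assume the conjecture. Let $x\sim N(0,I_p)$ be independent of a uniform $t$. Let $n\ge4p$, with $n,p,q$ polynomially related, and let $0<\varepsilon_p\to0$. No polynomial-time estimator satisfies, for all large $p$,*

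$$\sup_{F_0\in\mathcal F}\mathbb P\big\{\Delta_{\check F}^2>\varepsilon_p\min(s,\sqrt p)\sqrt q/\log p\big\}\le1/5.$$

For fixed $\alpha$, the rate (5.4) is therefore minimax optimal when $\log(ep/s)\asymp\log(ep)$ and $\chi$ is dominated by the other terms. The latter holds if $q\lesssim\ell$, if $q\gtrsim s^2\ell$, or if $p\lesssim\max(s,q)$.

Part (ii) is a routine adaptation of the reduction of Ma and Wu (2015). We include it to show that the cost $\chi$ is already present for constant coefficients.

## 6. Discussion

We have shown that shared principal functions let the spline dimension enter both the risk and the sample size additively, at polynomial computational cost.

Some limits remain. Condition $\mathcal Q$ is uniform over supports, so it does not follow from Condition $\mathcal M$ for a single support. The comparators in Theorem 1 must vary slowly within coarse bins, and $\chi$ can exceed (1.1) for some large $q$. Theorem 3 has none of these restrictions, but it concerns a global minimizer. Program (3.1) uses the exact noise variance. Like (1.1), our bounds concern the in-sample prediction error. We have not optimized the constants or studied the method numerically.

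## References

Bellec, P. C., G. Lecué and A. B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.

Bunea, F., Y. She and M. H. Wegkamp (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Candès, E. and T. Tao (2007). The Dantzig selector. *Ann. Statist.* 35.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer.

Fischler, M. A. and R. C. Bolles (1981). Random sample consensus. *Commun. ACM* 24.

Hastie, T. and R. Tibshirani (1993). Varying-coefficient models. *J. Roy. Statist. Soc. B* 55.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

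He, K., H. Lian, S. Ma and J. Z. Huang (2018). Dimensionality reduction and variable selection in multivariate varying-coefficient models with a large number of covariates. *J. Amer. Statist. Assoc.* 113.

Huang, Z., Z. Chen, F. Yao and Y. Yang (2026). Tensor recovery with heterogeneous mode structures. arXiv:2611.30435.

Jiang, Q., H. Wang, Y. Xia and G. Jiang (2013). On a principal varying coefficient model. *J. Amer. Statist. Assoc.* 108.

Klopp, O. and M. Pensky (2013). Non-asymptotic approach to varying coefficient model. *Electron. J. Statist.* 7.

Klopp, O. and M. Pensky (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43.

Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

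Lian, H. and S. Ma (2013). Reduced-rank regression in sparse multivariate varying-coefficient models with high-dimensional covariates. arXiv:1309.6058.

Liu, X., H. Lian and J. Huang (2024). More efficient estimation of multivariate additive models based on tensor decomposition and penalization. *J. Mach. Learn. Res.* 25.

Ma, Z., Z. Ma and T. Sun (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Needell, D. and J. A. Tropp (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Shalev-Shwartz, S., N. Srebro and T. Zhang (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20.

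Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, A. and D. Xia (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

Zhang, F., Y. Zhou, K. He and R. K. W. Wong (2024). Multivariate varying-coefficient models via tensor decomposition. *Statist. Sinica* 34, 2015–2042.

Zhang, Y. and J. Kileel (2023). Covering number of real algebraic varieties and beyond. arXiv:2311.05116.

## Supplementary Material

### S.1 Two lemmas

By Warren (1968), $L\ge k$ polynomials of degree at most four in $k$ variables have at most $(CL/k)^k$ sign patterns. Consequently, if $f(\theta,y)$ is such a polynomial in $\theta$ for each $y$, the sets $\{y:f(\theta,y)>0\}$ have VC dimension at most $Ck$. A union of $L'$ such families has VC dimension at most $C(k+\log L')$.

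**Lemma S.1.** *Let $\Phi:\mathbb R^k\to\mathbb R^{n\times q}$ have polynomial entries of degree at most four. With probability at least $1-e^{-v}$,*

$$\langle E,\Phi(\theta)\rangle\le C\sigma\sqrt{k+v}\,\|\Phi(\theta)\|\quad\text{for all }\theta.$$

*Proof.* The half-spaces $\{y:\langle y,\Phi(\theta)\rangle>0\}$ have VC dimension at most $Ck$. By Haussler (1995), their $\varepsilon$-packing number under any probability measure is at most $(C/\varepsilon)^{Ck}$.

Two half-spaces with unit normals $w$ and $w'$ differ on a set of standard Gaussian measure $\angle(w,w')/\pi\ge\|w-w'\|/\pi$. So the normalized nonzero values of $\Phi$ have Euclidean covering numbers at most $(C/\varepsilon)^{Ck}$. Dudley's integral bounds their Gaussian width by $C\sqrt k$, and Gaussian concentration gives the claim. ∎

Zhang and Kileel (2023) give related covering bounds for polynomial images.

**Lemma S.2.** *Assume Condition $\mathcal Q(h,\delta,\phi)$. Let $D=\sum_aH_a\beta_a$ have at most $h$ nonzero rows, with $\beta$ as in the definition of $\mathcal G(s,\rho)$ and $\rho\le1/2$. Let $\bar D$ be the step function of its bin averages. Then, for every $u$,*

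$$\|\mathcal X(D-\bar D)\|\le\rho\sqrt{n\phi}\,\|D\|_2,\qquad \|\mathcal X(D)\|\le2\sqrt{n\phi}\,\|D\|_2,\qquad \|D\|_2\le2\|D\|_u.$$

*Proof.* Constants are step functions. For any vector function $g$, Cauchy–Schwarz and (5.1) therefore give

$$\Big\|\mathcal X\Big(\sum_aH_ag_a\Big)\Big\|^2\le n\phi\,\sup_t\|g(t)\|^2\sum_a\|H_a\|^2.\tag{S.1}$$

Since $\sum_a\|H_a\|^2=\|D\|_2^2$, taking $g=\beta-\bar\beta$ proves the first bound. The second follows from it, (5.1) and $\|\bar D\|_2\le\|D\|_2$. Finally, the step function with values $D(t_k(u))$ is uniformly within $\rho\|D\|_2$ of $D$, so $\|D\|_u\ge(1-\rho)\|D\|_2$. ∎

### S.2 Proof of Theorem 1

Write $J=\mathcal J(G)$, $\Delta=\Delta_G$ and $h=2(N+1)s$. Step functions satisfy $\|W\|_u=\|W\|_2$, so $\kappa\ge1$. Also $\|Z_I\|_{\rm op}^2\le n\phi$ whenever $|I|\le h$.

**Step 1: the semidefinite program.** Write $\Pi=UU^\top$ with $U^\top U=I_d$. Put $\mu=U^\top\Theta$, $\xi=U^\top E$ and $\Xi=Z_J^\top E$. Let $P_\mu$ project onto the column space of $\mu$.

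We use three standard bounds, each of which fails with probability at most $e^{-\ell}$. A $k\times q$ standard Gaussian matrix has largest singular value at most $\sqrt k+\varpi$ and $q$-th singular value at least $\sqrt k-\varpi$. A $\chi_q^2$ variable is at least $q-2\sqrt{q\ell}$ (Laurent and Massart, 2000). Together with Gaussian concentration of the norm, they show that with probability at least $1-(2pm+4)e^{-\ell}$,

$$\sigma^2\|z_{jk}\|^2(q-2\sqrt{q\ell})\le\|E^\top z_{jk}\|^2\le\sigma^2\|z_{jk}\|^2\varpi^2\quad\text{for all }j,k,$$

$$\|\Xi\|_{\rm op}\le\sigma\sqrt{n\phi}(\sqrt{sm}+\varpi),\qquad \|P_\mu\xi\|_{\rm op}\le2\sigma\varpi,$$

$$\|\xi^\top\xi-d\sigma^2I_q\|_{\rm op}\le\sigma^2(2\sqrt d\,\varpi+\varpi^2).$$

On this event, $2|\langle\mu w,\xi w\rangle|\le\frac12\|\mu w\|^2+8\sigma^2\varpi^2$ for unit $w$. Hence the positive part in the definition of $A$ has no effect, and

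$$\tfrac12\mu^\top\mu\preceq A\preceq\tfrac32\mu^\top\mu+2\eta I_q.$$

The projector onto the row space of $\Theta$ is therefore feasible in (3.1). It follows that $\operatorname{tr}(\widehat P)\le R$ and $r\le2R$.

Put $Q=I_q-\widehat P$ and $\gamma=\|Z_J^\top\Theta Q^{1/2}\|$. Sum the first constraints of (3.1) over the columns of $Z_J$, and subtract the lower bounds on $\|E^\top z_{jk}\|^2$. This gives

$$\gamma^2+2\langle Z_J^\top\Theta Q,\Xi\rangle-\operatorname{tr}(\widehat P\,\Xi^\top\Xi)\le\sigma^2n\phi\,sm(5\sqrt{q\ell}+2\ell).$$

Since $\operatorname{rank}(\Theta)\le R$, the inner product is at most $\sqrt R\,\gamma\|\Xi\|_{\rm op}$ in absolute value. The trace is at most $R\|\Xi\|_{\rm op}^2$. Thus

$$\gamma^2\le C\sigma^2n\phi\{R(sm+q+\ell)+sm(\sqrt{q\ell}+\ell)\}.$$

The last constraint of (3.1) gives $\|\mu Q^{1/2}\|_{\rm op}^2\le4\eta$, so also $\gamma^2\le4n\phi R\eta$.

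If $q>\ell$, we take the smaller of these two bounds. If $q\le\ell$, the first constraints and the triangle inequality give $\gamma^2\le4\sigma^2n\phi\,sm\varpi^2\le C\sigma^2n\phi\,sm\ell$ directly. Let $P_\perp=I_q-\widehat C\widehat C^\top$. Since $P_\perp\preceq2Q$, in both cases

$$\Gamma^2:=\|Z_J^\top\Theta P_\perp\|^2\le C\sigma^2n\phi\,m\{R(s+q)+s\ell+\chi\}.\tag{S.2}$$

**Step 2: the discarded signal.** Put $\vartheta=\|\Theta P_\perp\|$ and $D=GP_\perp$. By Lemma S.2 and (5.1), $\|D\|_2\le2(\vartheta+\Delta)/\sqrt{n\delta}$. Therefore

$$\begin{aligned}\vartheta^2&=\langle\Theta P_\perp,\Theta P_\perp-\mathcal X(\bar D)\rangle+\langle\Theta P_\perp,\mathcal X(\bar D)\rangle\\&\le\vartheta\{\Delta+2\rho\sqrt\kappa(\vartheta+\Delta)\}+2\Gamma(\vartheta+\Delta)/\sqrt{n\delta}.\end{aligned}$$

Since $2\rho\sqrt\kappa=1/24$, we obtain

$$\vartheta^2\le C\Delta^2+C\Gamma^2/(n\delta).\tag{S.3}$$

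As $\kappa\le N$, this proves the theorem when $r=0$. Assume from now on that $r\ge1$.

**Step 3: a uniform noise bound.** Fix $h'$ rows and $r'\le q$. Consider $\mathcal X(D)B^\top$, where $D\in\mathcal D(h')$ has $r'$ columns and uses these rows, and $B\in\mathbb R^{q\times r'}$. It is a cubic polynomial in at most $3h'r'm+2R_2K+r'q$ parameters.

Apply Lemma S.1 with $v=2h'\ell+r'$. The failure probabilities sum to at most $\sum_{h',r'\ge1}p^{h'}e^{-2h'\ell-r'}\le e^{-\ell}$. Outside this event we may take $B=\widehat C$. With $E'=E\widehat C$ and an absolute constant $c_*\ge1$, we get

$$|\langle E',\mathcal X(D)\rangle|\le\nu_{h'}\|\mathcal X(D)\|,\qquad \nu_{h'}^2=c_*\sigma^2\{R_2K+rq+h'(rm+\ell)\},\tag{S.4}$$

for all $h'$ and all $D\in\mathcal D(h')$ with $r$ columns. The total failure probability is at most $(2pm+5)e^{-\ell}\le\alpha$. The rest of the argument is deterministic.

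Put $\nu=\nu_h$, $\Theta'=\Theta\widehat C$, $G'=G\widehat C$ and $e(T)=\|\mathcal X(T)-\Theta'\|$. Then $e(G')\le\Delta$. If $T-T'\in\mathcal D(h)$ and $b\ge0$, then

$$\|Y'-\mathcal X(T)\|^2\le\|Y'-\mathcal X(T')\|^2+b^2\quad\Longrightarrow\quad e(T)\le e(T')+2\nu+b.\tag{S.5}$$

Indeed, (S.4) gives $e(T)^2\le e(T')^2+2\nu\{e(T)+e(T')\}+b^2$, and we complete the squares.

**Step 4: some shift gives good directions.** Consider the run of size $s$, with current fit $T$. Since $T-G'\in\mathcal D(h)$, (5.1) provides $u\in\mathcal U$ with

$$\|T-G'\|_u\le\varepsilon:=\{e(T)+\Delta\}/\sqrt{n\delta}.$$

Let $I$ and $\mathcal H$ be computed from this shift. Let $P_{\mathcal H}$ be the Frobenius projection onto $\mathcal H$.

The function $T_I$ is a best approximation of $T$ in $\|\cdot\|_u$ among functions with $s$ rows. Hence $\|T_I-G'\|_u\le2\varepsilon$. The values of $G'$ span at most $R_2$ dimensions, so the choice of $\mathcal H$ gives $\|T_I-P_{\mathcal H}T_I\|_u\le2\varepsilon$.

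It follows that $D=G'-P_{\mathcal H}G'$ has $\|D\|_u\le4\varepsilon$. This function is a combination of the $\beta_a$, with rows in $I\cup J$. Lemma S.2 therefore gives $\|D\|_2\le8\varepsilon$.

Now $P_{\mathcal H}G'\in\mathcal W(I,\mathcal H)$ and $T_*=P_{\mathcal H}G'+\bar D\in\mathcal W(I\cup J,\mathcal H)$. By Lemma S.2,

$$e(P_{\mathcal H}G')\le\Delta+16\sqrt{n\phi}\,\varepsilon,\qquad e(T_*)\le\Delta+8\rho\sqrt{n\phi}\,\varepsilon.\tag{S.6}$$

**Step 5: the refit halves the error.** We adapt the usual analysis of fully corrective greedy selection (Shalev-Shwartz et al., 2010). Let $\mathrm{RSS}(I')$ be the residual sum of squares over $\mathcal W(I',\mathcal H)$. Put $g_i=\mathrm{RSS}(I_i)-\mathrm{RSS}(I\cup J)$.

Let $V$ be the projection of $L_i$ onto $\mathcal X(\mathcal W(I_i\cup J,\mathcal H))$. Then $\|V\|^2\ge g_i$. Write $V=\mathcal X(D_0+W)$, where $D_0\in\mathcal W(I_i,\mathcal H)$ and $W$ is a step function with rows in $J\setminus I_i$.

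The two terms use disjoint rows, so $\|D_0+W\|_{u'}\ge\|W\|_2$ for *every* shift $u'$. By (5.1), $\|W\|_2\le\|V\|/\sqrt{n\delta}$. Hence

$$\|V\|^2=\langle L_i,\mathcal X(W)\rangle\le\|Z_J^\top L_i\|\,\|V\|/\sqrt{n\delta}.$$

The selected set $S$ thus has $\|Z_S^\top L_i\|^2\ge n\delta\|V\|^2$. Adding it lowers the residual sum of squares by at least $\|Z_S^\top L_i\|^2/(n\phi)\ge g_i/\kappa$. Therefore

$$g_N\le(1-1/\kappa)^Ng_0\le\rho^2g_0.$$

The number $\sqrt{g_0}$ is the norm of the projection of $Y'$ onto the orthogonal complement of $\mathcal X(\mathcal W(I,\mathcal H))$ in $\mathcal X(\mathcal W(I\cup J,\mathcal H))$. By (S.4), $\sqrt{g_0}\le e(P_{\mathcal H}G')+\nu$.

Apply (S.5) to $T_u$ and $T_*$ with $b=\rho\sqrt{g_0}$, and use (S.6):

$$e(T_u)\le2\Delta+3\nu+24\rho\sqrt{n\phi}\,\varepsilon\le\tfrac12e(T)+3\Delta+3\nu.$$

By (S.5) again, selecting a shift by its residual sum of squares adds at most $2\nu$. Each iteration therefore satisfies

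$$e(T_{\rm new})\le\tfrac12e(T)+3\Delta+5\nu.$$

Taking the inner product of $Y'=\Theta'+E'$ with $\mathcal X(G')$ gives $\|\mathcal X(G')\|\le\|Y\|+\Delta+\nu$. Thus $e(0)\le\|Y\|+2\Delta+\nu$. Since $2^{-M}\|Y\|\le\sigma\le\nu$, we conclude that

$$e(T^{[s]})\le8\Delta+12\nu.$$

**Step 6: the choice of size.** Put $e=e(T^{[s]})$, $\widehat e=e(T^{[\widehat s]})$ and $h'=(N+1)(s+\widehat s)$. By (S.4) and the definition of $\widehat s$,

$$\widehat e^{\,2}\le e^2+2\nu_{h'}(e+\widehat e)+4c_*\sigma^2(N+1)(s-\widehat s)(rm+\ell).$$

The middle term is at most $(e^2+\widehat e^{\,2})/2+4\nu_{h'}^2$. The terms in $\widehat s$ then cancel, leaving $\widehat e^{\,2}\le3e^2+8\nu^2$.

Finally, $\Delta_{\widehat F}^2=\vartheta^2+\widehat e^{\,2}$. Combining (S.2)–(S.4) with $r\le2R$ and $\kappa\le N$ proves (5.2). ∎

### S.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The lower bound uses the small-ball method of Koltchinskii and Mendelson (2015). By homogeneity, it suffices to consider $D\in\mathcal D(h)$ with $\min_{u\in\mathcal U}\|D\|_u=1$.

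On $[0,1)$, the map $u\mapsto\|D\|_u^2$ has at most $K$ polynomial pieces, each of degree at most $2\zeta-2$. The set where it is below one is thus a union of at most $2\zeta K$ intervals. None contains a point of $\mathcal U$, so their total length is at most $1/2$.

For every other $u$, we have $m^{-1}\sum_k\min\{\|D(t_k(u))\|^2,m\}\ge1$. Integrating over $u$ gives

$$\int_0^1\min\{\|D(t)\|^2,m\}\,dt\ge\tfrac12.\tag{S.7}$$

Let $g$ be an independent standard Gaussian vector. Given $t$, the variable $x^\top D(t)g$ has second moment at least $c_0\|D(t)\|^2$ and fourth moment at most $C\|D(t)\|^4$. The Paley–Zygmund inequality and (S.7) yield

$$\mathbb E\min\{(x^\top D(t)g)^2,m\}\ge2\delta,\tag{S.8}$$

where $\delta>0$ depends only on $c_0$.

For each $g$, the function $f=Dg$ is a one-column member of $\mathcal D(h)$. Consider the sets $\{(x,t):(x^\top f(t))^2>y\}$, as $f$ ranges over such members and $y$ over $\mathbb R$. On a fixed support, they are defined by a quartic polynomial in $hm+2R_2(h+K)+1$ parameters. By Section S.1, their VC dimension is at most

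$$V_0=C\{R_2K+hm+h\log(ep/h)\}.$$

With probability at least $1-e^{-v}$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(V_0+v)/n}$. This is the VC law of large numbers (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality.

Integrate over $y\in[0,m]$ and use (5.3). The empirical and true means of $\min\{(x^\top f(t))^2,m\}$ then differ by at most $\delta$, uniformly in $f$. Averaging over $g$ and applying (S.8),

$$\frac1n\|\mathcal X(D)\|^2\ge\mathbb E_g\,\frac1n\sum_i\min\{(x_i^\top D(t_i)g)^2,m\}\ge\delta.$$

For the upper bound, it suffices to bound $n^{-1}\sum_im1\{t_i\in B_k\}(w^\top x_i)^2$ over all bins and all $h$-sparse unit vectors $w$. The summands have mean at most $C$ and subexponential norm at most $Cm$. By Bernstein's inequality, the average exceeds $C+1$ with probability at most $e^{-cn/m^2}$.

Take a union bound over bins, supports and $1/4$-nets, which involves at most $m\binom ph9^h$ events. Passing from the nets to the spheres costs a factor of two. By (5.3), the upper bound holds with $\phi=2(C+1)$ and probability at least $1-e^{-v}$. ∎

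*Proof of Corollary 1.* Take $\delta$ and $\phi$ from Theorem 2. These determine $\rho$ and $N=\lceil2\kappa\log(1/\rho)\rceil$.

Assumption 4 and $\|\beta_{0,a}\|_2=1$ bound the lower-order derivatives of $\beta_{0,a}$. Hence $\|\beta_0(t)-\beta_0(t')\|\le C|t-t'|^{\min(\tau,1)}$. Jackson's theorem for splines (de Boor, 2001, Chapter XII) gives $\widetilde\beta\in\mathcal S_K^{R_2}$ with

$$\sup_t\|\widetilde\beta(t)-\beta_0(t)\|\le CK^{-\tau}.$$

For large $K$, the matrix $\Lambda=\int\widetilde\beta\widetilde\beta^\top$ satisfies $\Lambda\succeq I/4$. The orthonormal system $\Lambda^{-1/2}\widetilde\beta$ then oscillates by at most $C(m^{-\min(\tau,1)}+K^{-\tau})$ on each bin. This is at most $\rho$ once $m$ and $K$ exceed constants.

Thus $G_0=\sum_aH_{0,a}\widetilde\beta_a$ belongs to $\mathcal G(s,\rho)$. By (S.1), $\Delta_{G_0}^2\le CnsqK^{-2\tau}$.

For small $c$, (5.3) holds with $h=\min\{2(N+1)s,p\}$ and $v=cn$. Apply Theorem 1 conditionally on the design, and note that $nsqK^{-2\tau}\le K$. ∎

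### S.4 Proof of Theorem 3

Put $k_0=R_1R_2R+R_2K+Rq+v$ and $k_1=R_1+\log(ep)$. A difference of two feasible functions has Tucker ranks at most $(2R_1,2R_2,2R)$. On a fixed set of $h$ rows, such functions have a quartic parametrization with at most $8R_1R_2R+2(hR_1+R_2K+Rq)$ parameters.

Lemma S.1 and a union bound show that, with probability at least $1-e^{-v}$,

$$\langle E,\mathcal X(D')\rangle\le C\sigma\sqrt{k_0+hk_1}\,\|\mathcal X(D')\|\tag{S.9}$$

for every $h\ge1$ and every $D'$ with these ranks and at most $h$ nonzero rows.

We extend (S.9) by Maurey's sampling argument (Pisier, 1981), obtaining an inequality of the type used by Bellec et al. (2018). Let $D=\widetilde F-G$, $y=\|\mathcal X(D)\|$ and $w=\sum_j\|D_j\|_2$. We may assume $y>0$.

Draw $h=\lceil n\phi_*w^2/y^2\rceil$ rows independently, with probabilities $\pi_j=\|D_j\|_2/w$. If row $j$ is drawn $n_j$ times, set $D_j'=n_jD_j/(h\pi_j)$. Rescaling rows does not increase any Tucker rank. Moreover,

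$$\mathbb ED'=D,\qquad \mathbb E\|\mathcal X(D')\|^2\le y^2+n\phi_*w^2/h\le2y^2.$$

Averaging (S.9) and using the lower bound on $\lambda$ gives

$$2\langle E,\mathcal X(D)\rangle\le C\sigma\sqrt{k_0+k_1}\,y+\lambda w/3.$$

Split $w=w_1+w_2$ into the rows inside and outside $\mathcal J$. Optimality of $\widetilde F$ implies

$$\Delta_{\widetilde F}^2-\Delta_G^2\le C\sigma\sqrt{k_0+k_1}\,y+\tfrac23\lambda(2w_1-w_2).$$

If the last term is positive, Condition $\mathcal M$ applies and bounds it by $\frac43\lambda y\sqrt{|\mathcal J|/(n\delta_{\mathcal J})}$. Now use $y\le\Delta_{\widetilde F}+\Delta_G$ and divide by $\Delta_{\widetilde F}+\Delta_G$. The term $\sigma\sqrt{k_1}$ is absorbed into the term in $\lambda$, because $\phi_*\ge\delta_{\mathcal J}$. ∎

### S.5 Proof of Theorem 4

Let $X$ be the matrix with rows $x_i^\top$.

*Part (i).* It suffices to treat each term separately. Theorem 2, with $m=K=\zeta=R_2=1$, shows that with probability at least $1/2$ we have $\|XH\|^2\asymp n\|H\|^2$ for all $H$ with at most $2s$ nonzero rows.

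Take $\beta\equiv1$. The Varshamov–Gilbert lemma and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give three families of binary matrices.

- Matrices on a fixed $s\times R$ block, with log-cardinality and Hamming separation of order $sR$.
- Matrices on a fixed $R\times q$ block, with both of order $Rq$.
- For $s\le p/8$, matrices with one nonzero column, which is $s$-sparse, with log-cardinality of order $s\log(ep/s)$ and separation of order $s$.

If $s>p/8$, the first family already covers the term $s\log(ep/s)$. Scale the first two families by $c/\sqrt n$ and the third by $c\sqrt{\log(ep/s)/n}$. All then lie in $\mathcal F$.

On the design event, the pairwise squared prediction distances in each family are comparable to $c^2$ times its log-cardinality. The Kullback–Leibler divergences are half of these distances. For small $c$, Fano's inequality gives the parametric terms, with Le Cam's bound covering families of two points.

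For the nonparametric term, let $k=\lceil(nsq)^{1/(2\tau+1)}\rceil\le n$. Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$. For $b\in\{0,1\}^k$ and a fixed set $J$ of size $s$, put

$$F_b(t)=\tfrac12\mathbf 1_J\mathbf 1_q^\top\Big\{1+ck^{-\tau}\sum_{l=1}^kb_l\psi(kt-l+1)\Big\}.$$

For small $c$, normalizing the function in braces shows that $F_b\in\mathcal F$.

The mean matrix equals a fixed matrix plus $\sum_lb_lV_l$, where the $V_l$ have disjoint supports. By Assumption 5, $w_l=\|V_l\|^2$ has mean of order $nsqk^{-2\tau-1}\asymp1$ and variance $O(k/n)$. The Paley–Zygmund and Markov inequalities give $\mathbb P(c_1\le w_l\le c_2)\ge c_3$ for positive constants $c_1,c_2,c_3$.

Draw $b$ uniformly, and let $\check b$ index the mean matrix nearest to $\mathcal X(\check F)$. Given the design, bit $l$ is wrong with probability at least $\mathbb P\{N(0,1)>\sqrt{w_l}/2\}$. Hence

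$$S=\sum_l\min(w_l,1)1\{\check b_l\ne b_l\}$$

has mean at least $c_4k$. Since $S\le k$, we get $\mathbb P(S\ge c_4k/2)\ge c_4/2$. Finally, $\Delta_{\check F}^2\ge S/4$.

*Part (ii).* Put

$$k_1=\lceil\varepsilon_p^{1/3}\min(s,\sqrt p)\rceil,\quad k_2=\lceil\varepsilon_p^{1/3}\sqrt q\rceil,\quad L=2\sqrt{\log(pq)},\quad \mu=1/(2L).$$

Let $\varphi$ be the standard normal density. Let $f_1$ be the $N(\mu,1)$ density conditioned on $[-L,L]$. The conditioning removes mass at most $4(pq)^{-2}$. Since $e^{\mu L}=e^{1/2}<2$, the function $f_0=2\varphi-f_1$ is a density for large $p$.

Given a planted clique instance, replace each bit $b$ by a draw from $f_b$. Rejection sampling does this in polynomial time, with total variation error $o(1)$. Up to $o(1)$ in total variation, the resulting matrix $W$ has independent unit-variance Gaussian entries, given the planted block. Its mean is zero under the null. Under the alternative, its mean is $\mu$ on the block and zero elsewhere.

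Draw the design. With probability $1-o(1)$, the singular values of $X$ lie in $[\sqrt n/4,2\sqrt n]$. With a fresh standard Gaussian matrix $E''$, set

$$Y=\frac{XW}{2\sqrt n}+\Big(I_n-\frac{XX^\top}{4n}\Big)^{1/2}E''.$$

This follows our model with a constant $F_0\in\mathcal F$. Under the null $\Theta=0$, and under the alternative $\|\Theta\|\ge\mu\sqrt{k_1k_2}/8$.

Reject when $\|\mathcal X(\check F)\|>\mu\sqrt{k_1k_2}/16$. The assumed bound on $\Delta_{\check F}^2$ is $o(\mu^2k_1k_2)$, so this test has total error at most $2/5+o(1)$. That contradicts the conjecture. ∎
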